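# Convergence and Divergence of Iterated Data Sharpening on Unknown Closed Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether data sharpening of the local linear estimator can be repeated indefinitely when the predictor lies on an unknown closed manifold of dimension $d$. The bandwidth satisfies $h\to0$ and $nh^d/\log n\to\infty$. All results concern the fitted values at the design points and hold with probability tending to one. We give one explicit kernel for which the iteration is a strict contraction on every closed real-analytic manifold with a continuous positive design density, in any dimension and codimension. Each step then reduces a weighted sum of squared biases, whatever the regression function is. The Gaussian kernel lacks this property. On a hypersurface without flat points, with $d\ge2$ and a smooth density, its variance grows exponentially in the number of steps if the hypersurface is not convex. If it is convex and $d\le58$, the growth is at most linear over a range of steps that increases with $n$. The bound $58$ is sharp.

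**Keywords** Data Sharpening, Boosting, Local Linear Regression, Manifold, Convexity

## 1 Introduction

Data sharpening [9] reduces the bias of a smoother by adding to it the smoothed residuals. Its repetition is $L_2$-boosting [4]. The bias after a fixed number of steps has been studied in Euclidean space in [5], [7] and [15]. Whether the steps may be continued indefinitely depends on the spectrum of the smoother matrix. For the Nadaraya–Watson smoother, [11] and [10] showed that positive definite kernels give a stable iteration, and [10] proved divergence for other kernels. That smoother is similar to a symmetric matrix, and the boosted smoothers of [4] and [6] are symmetric. This structure is not available for the local linear smoother.

The local linear estimator on an unknown manifold was introduced in [3], and Kudo and Naito [14] applied one sharpening step to it. Both fit a plane in the ambient coordinates. The rescaled local covariance matrix then has a singular limit, which is handled by regularization in [2] and by tangent plane estimation in [8]. Without such a modification the normal coordinates act as nonlinear regressors, and curvature enters the weights at leading order. This effect was found for locally linear embedding in [19] and [20]. It suggests that the convergence of repeated sharpening depends on the shape of a manifold which the user does not know.

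Our purpose is to confirm this dependence and to remove it. For the Gaussian kernel, which is used in the examples of [14], stability on a hypersurface without flat points is a matter of convexity. Our main result is that the single kernel
$$K_*(u)\propto E\left[\exp\left(-e^{2Z}\|u\|\right)\right],\qquad Z\sim N(0,1),\tag{1}$$
gives convergence on every closed real-analytic manifold, with probability tending to one. Inflection points and other degeneracies are allowed, and neither a ridge parameter nor the dimension is needed. We know of no earlier convergence theorem for the iterated ambient local linear estimator.

Section 2 defines the estimator, and Section 3 states the results. The two kernels are compared on an example in Section 4. Section 5 concludes, and Section 6 proves the theorems from lemmas given in the Supplementary Material.

## 2 Model and Data Sharpening

We abbreviate local linear to LL and data sharpening to DS.

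### 2.1 Model

We observe
$$Y_i=m(X_i)+v(X_i)^{1/2}\varepsilon_i,\qquad 1\le i\le n.$$
The $X_i$ are i.i.d. on a $d$-dimensional manifold $\mathcal X\subset\mathbb R^p$, $1\le d<p$, with density $f$ relative to its volume. The errors are i.i.d. with mean $0$ and variance $1$, independently of the $X_i$. The function $m$ is arbitrary.

### 2.2 Iterated Data Sharpening

Let $K$ be a radial kernel on $\mathbb R^p$. We use the same letter for its restriction to $\mathbb R^d$, normalize that restriction to be a density, and put $K_h(x,y)=h^{-d}K((y-x)/h)$. These constant factors cancel from the estimator. Define
$$\left(\widehat A_1,\widehat A_2,\widehat A_3\right)(x)=\frac1n\sum_{j=1}^nK_h(x,X_j)\left(1,\ X_j-x,\ (X_j-x)(X_j-x)^T\right),$$
$$a=\widehat A_3^{-1}\widehat A_2,\qquad D=\widehat A_1-\widehat A_2^Ta.$$
Solving the weighted least squares problem shows that the LL fitted values are $S\mathbf Y$, where
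$$S_{ij}=\frac{K_h(X_i,X_j)\{1-a(X_i)^T(X_j-X_i)\}}{nD(X_i)}.\tag{2}$$
Starting from $\widehat{\boldsymbol m}_0=0$, we set
$$\widehat{\boldsymbol m}_k=\widehat{\boldsymbol m}_{k-1}+S(\mathbf Y-\widehat{\boldsymbol m}_{k-1})=\{I-(I-S)^k\}\mathbf Y.$$
Thus $k=1$ gives the LL estimator, and $k=2$ gives the DS estimator of [14].

## 3 Theory

### 3.1 Assumptions

1. $\mathcal X$ is a compact connected $C^\infty$ submanifold without boundary.
2. There is an integer $J$ such that, at every point, the derivatives of orders $1,\dots,J$ of a local chart span $\mathbb R^p$.
3. The density $f$ is continuous and positive, and $v$ lies between two positive constants.
4. $h\to0$ and $nh^d/\log n\to\infty$.

Under assumption 1, assumption 2 holds for every real-analytic $\mathcal X$ not contained in a hyperplane. Indeed, a linear function whose derivatives along $\mathcal X$ all vanish at a point is constant on $\mathcal X$, and compactness gives a common $J$. If $\mathcal X$ lies in a hyperplane, the fit is understood in its affine hull.

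### 3.2 Notation

The phrase "w.h.p." means "with probability tending to one". Positive constants $c,C$ do not depend on $n,h,k$ or $m$. We put
$$B_k=\frac1n\sum_{i=1}^n Bias[\widehat m_{k,i}|X_1,\cdots,X_n]^2,\qquad V_k=\frac1n\sum_{i=1}^n Var[\widehat m_{k,i}|X_1,\cdots,X_n],$$
$$\|y\|_D^2=\sum_{i=1}^nD(X_i)y_i^2,\qquad \mathbb K=\left[\frac1nK_h(X_i,X_j)\right]_{ij},\qquad \delta_n=h+\sqrt{\frac{\log n}{nh^d}}.$$
A point of a hypersurface is *flat* if its principal curvatures $\kappa_1,\dots,\kappa_d$ all vanish. In the absence of flat points we define
$$\theta_i(x)=\frac{\kappa_i(x)\sum_j\kappa_j(x)}{\sum_j\kappa_j(x)^2},\qquad \rho=\sup_{x,\ i,\ s\ge0}\left|1-\{1+\theta_i(x)s\}e^{-s}\right|\ \ge1.$$

### 3.3 Convergence for the Kernel $K_*$

**THEOREM 1.** Let $K=K_*$, and let the assumptions in Section 3.1 hold. Then w.h.p. $S$ is well defined, $c\le D\le C$, and
$$\|y\|_D^2-\|(I-S)y\|_D^2\ \ge\ 0.45\,y^T\mathbb Ky\ >0\qquad\text{for all }y\in\mathbb R^n\setminus\{0\}.\tag{3}$$
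On the same event $\widehat{\boldsymbol m}_k\to\mathbf Y$ as $k\to\infty$, and for all $k\ge j\ge1$,
$$B_k\le CB_j,\qquad V_k\le\frac{Ck}{nh^d}.\tag{4}$$

**REMARK 1.** The bias vector is $-(I-S)^k\boldsymbol m$ with $\boldsymbol m=[m(X_1)\cdots m(X_n)]^T$. By (3), each step strictly decreases its $D$-norm unless it is already zero. This holds simultaneously for all $m$, whereas the bias expansions in [9] and [14] require smoothness.

**REMARK 2.** The weights are compared with those of the Nadaraya–Watson smoother. A small difference in operator norm would not suffice, since most eigenvalues of $\mathbb K$ are close to zero. We bound the difference relative to the quadratic form of $\mathbb K$, with a constant free of $d$, $p$ and $J$.

### 3.4 The Gaussian Kernel and Convexity

**THEOREM 2.** Let $K$ be Gaussian. In addition to Section 3.1, assume that $f$ is $C^\infty$, that $d=p-1\ge2$, and that $\mathcal X$ has no flat point.

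(a) If $\rho=1$, then w.h.p. (4) holds for $1\le j\le k\le1/\delta_n$.

(b) If $1<\rho_1<\rho<\rho_2$, then w.h.p. $I-S$ has at least $ch^{-d}$ eigenvalues of modulus at least $\rho_1$, and
$$c\rho_1^{2k}\le nh^dV_k\le C\rho_2^{2k}\qquad\text{for all }k\ge1.$$

**THEOREM 3.** Let $\mathcal X$ be as in Theorem 2. If $\rho=1$, then $\mathcal X$ bounds a convex body. The converse holds for $d\le58$. For every $d\ge59$ there is an ellipsoid with $\rho>1$.

**REMARK 3.** In case (b) the breakdown time is sharp. Put $k_n=\log(nh^d)/(2\log\rho)$ and fix $\epsilon>0$. In probability, $V_k\to0$ for $k\le(1-\epsilon)k_n$, and $V_k\to\infty$ for $k\ge(1+\epsilon)k_n$. In case (a), the range $1/\delta_n$ exceeds a power of $n$ when $h=n^{-\gamma}$ with $0<\gamma<1/d$.

## 4 Theoretical comparison

Let $\mathcal X\subset\mathbb R^{d+1}$ be the set of points at distance $1$ from a circle of radius $\sqrt d/(\sqrt d-1)$. For $d=2$ this is a torus. On its innermost circle the principal curvatures are $1-\sqrt d,1,\dots,1$, so $\theta_1=(1-\sqrt d)/2$. This is the least possible value by (9) below. For $\theta<0$, the minimum of $(1+\theta s)e^{-s}$ is $\theta e^{1/\theta-1}$. Hence, for $2\le d\le58$,
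$$\rho=1+\frac{\sqrt d-1}{2}\exp\left(-\frac{\sqrt d+1}{\sqrt d-1}\right).$$

Table 1: Growth rate and breakdown time for the Gaussian kernel.

| $d$ | 2 | 4 | 9 | 25 |
|---|---|---|---|---|
| $\rho$ | 1.0006 | 1.025 | 1.135 | 1.446 |
| $k_n/\log(nh^d)$ | 821 | 20.3 | 3.94 | 1.36 |

The divergence is slow on a surface and fast in moderate dimension. These manifolds are real-analytic, so Theorem 1 applies to all of them when $K_*$ is used.

## 5 Conclusion

For the Gaussian kernel, the stability of iterated DS depends on the extrinsic geometry of the design. The kernel $K_*$ removes this dependence under the assumptions in Section 3.1.

The kernel $K_*$ has heavy tails and very large moments. Our proof may therefore require very small bandwidths, and we claim nothing about its practical efficiency. Manifolds with boundary remain to be studied, as does the Gaussian iteration on convex hypersurfaces beyond $1/\delta_n$ steps.

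## 6 Proof

We write $\langle\xi\rangle=(1+\|\xi\|^2)^{1/2}$ and $\widehat K(\xi)=\int_{\mathbb R^d}K(w)e^{i\xi^Tw}dw$. Put $r=(d+1)/2$ for $K_*$, and $r=2d$ for the Gaussian kernel.

The density proportional to $e^{-\|w\|}$ has transform $\langle\xi\rangle^{-d-1}$, and the mass of $\exp(-e^{-2Z}\|w\|)$ is proportional to $e^{2dZ}$. Weighting by this mass shifts $Z$ by $2d$, so
$$\widehat K_*(\xi)=E\langle e^{2Z+4d}\xi\rangle^{-2r}\ge c\langle\xi\rangle^{-2r}.\tag{5}$$
Since $e^{\pm Z}$ have all moments, both kernels satisfy
$$|\partial^\beta\widehat K(\xi)|\le C_\beta\langle\xi\rangle^{-2r-|\beta|}.\tag{6}$$
Away from the origin both are smooth with rapidly decreasing derivatives. Thus, at a fixed distance from the diagonal, $K_h$ and its derivatives are smaller than any power of $h$.

Let $\{x_\ell\}$ be a maximal $h$-separated subset of $\mathcal X$; it has $O(h^{-d})$ points. Let $\varphi_\ell$ be a normal chart centered at $x_\ell$, and let $\mathcal B_L$ be the ball of radius $L$ about $0\in\mathbb R^d$. For a function $g$ on $\mathcal X$, put $g_\ell(u)=g(\varphi_\ell(hu))$. In any small chart,
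$$\|\varphi(t)-\varphi(s)\|=\|Q(s,t)(t-s)\|$$
with $Q$ smooth and positive definite. For $\varphi_\ell$ we have $Q(0,0)=I$.

Let $H_h^s$ be the Sobolev space with norm $\|(1-h^2\Delta)^{s/2}g\|_{L^2}$, and $\Psi_h^s$ the semiclassical pseudodifferential operators of order $s$. We use the following standard facts. See [12, Appendix E] and [21] for (F1) and (F2), and [18], after rescaling, for (F3).

**(F1)** Let $F(s,t,w)$ have compact support in $(s,t)$, and let its transform in $w$ satisfy $|\partial_{s,t}^\alpha\partial_\xi^\beta\widehat F|\le C_{\alpha\beta}\langle\xi\rangle^{-2r-|\beta|}$. Then $h^{-d}F(s,t,(t-s)/h)$ is the kernel of an element of $\Psi_h^{-2r}$ with principal symbol $\widehat F(s,s,\xi)$. Uniformly in $0<h\le1$, its norm from $H_h^{-r}$ to $H_h^r$ is at most a constant times the maximum of finitely many $C_{\alpha\beta}$. By (6), this covers $K(Q(s,t)w)$ times any polynomial in $w$ with $C_c^\infty$ coefficients.

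**(F2)** Principal symbols respect products and adjoints. An element of $\Psi_h^s$ with zero principal symbol lies in $h\Psi_h^{s-1}$. If $T\in\Psi_h^{2s}$ has nonnegative principal symbol, then $\mathrm{Re}\langle Tg,g\rangle\ge-Ch\|g\|_{H_h^s}^2$ (the sharp Gårding inequality). If $T\in\Psi_h^{-2r}$ has principal symbol $\sigma$, then $\mathrm{tr}\,T=(2\pi h)^{-d}\{\iint\sigma\,dx\,d\xi+O(h)\}$.

**(F3)** Since $r>d/2$, $H^r(\mathcal B_L)$ is a Banach algebra embedded in the bounded continuous functions. Moreover $\|g\|_{H_h^r}^2\asymp h^d\sum_\ell\|g_\ell\|_{H^r(\mathcal B_2)}^2$. Hence point masses have squared $H_h^{-r}$-norm $O(h^{-d})$, and multiplication by $g$ has norm at most $C\max_\ell\|g_\ell\|_{H^r(\mathcal B_2)}$ on $H_h^{\pm r}$.

Finally, let $\widetilde S$ be obtained by conjugating $S$ with a diagonal matrix with entries in $[c,C]$. Put
$$H_k=I-(I-\widetilde S)^k=\sum_{j<k}(I-\widetilde S)^j\widetilde S.$$
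In terms of the Frobenius, operator and trace norms, $nV_k\asymp\|H_k\|_F^2\le\|H_k\|\|H_k\|_{tr}$. Therefore
$$\max_{j\le k}\|(I-\widetilde S)^j\|\le C\quad\text{and}\quad\|\widetilde S\|_{tr}\le Ch^{-d}\quad\text{imply (4).}\tag{7}$$

### 6.1 Proof of Theorem 1

We regard $D$ and $\widehat A_1$ as the diagonal matrices of their values at the $X_i$. By Lemma 4, w.h.p. $S$ is well defined and $c\le0.9\widehat A_1\le D\le C$. The matrix $\mathbb K$ is positive definite, because the $X_i$ are almost surely distinct and $K_*$ has a positive Fourier transform on $\mathbb R^p$.

Apply Lemma 5 to measures supported on the design. By (2), it gives
$$S=D^{-1}\mathbb K^{1/2}(I-\Xi)\mathbb K^{1/2},\qquad\|\Xi\|\le0.1.$$
The matrix $\widehat A_1^{-1}\mathbb K$ is stochastic, so $\|\widehat A_1^{-1/2}\mathbb K^{1/2}\|=1$. With $z=\mathbb K^{1/2}y$, the left side of (3) equals
$$2z^T(I-\Xi)z-\|D^{-1/2}\mathbb K^{1/2}(I-\Xi)z\|^2\ge\left(1.8-\frac{1.21}{0.9}\right)\|z\|^2\ge0.45\|z\|^2.$$
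This proves (3). The dimension is finite, so $I-S$ has $D$-norm less than one and $\widehat{\boldsymbol m}_k\to\mathbf Y$.

For $\widetilde S=D^{1/2}SD^{-1/2}$ we have $\|I-\widetilde S\|<1$ and $\|\widetilde S\|_{tr}\le1.1\,\mathrm{tr}(D^{-1}\mathbb K)\le Ch^{-d}$. Now (7) gives (4). □

### 6.2 Proof of Theorem 2

*The weights.* Let $\Pi_x$ be the projection onto the tangent space, and $\mathrm{II}_x$ the matrix of the second fundamental form. Put
$$z_h(x,y)=\begin{bmatrix}1\\ h^{-1}\Pi_x(y-x)+h^{-2}(I-\Pi_x)(y-x)\end{bmatrix},\quad \Gamma=K_hz_hz_h^T,\quad \widehat G(x)=\frac1n\sum_j\Gamma(x,X_j).$$
An invertible linear change of the slope regressors does not alter the fitted intercept. Thus, with $e_1=[1\ 0\cdots0]^T$,
$$S_{ij}=\frac{T_n(X_i,X_j)}{nf(X_i)},\qquad T_n(x,y)=f(x)e_1^T\widehat G(x)^{-1}\Gamma(x,y)e_1.$$

In a chart, $z_h$ is a polynomial in $w=(t-s)/h$ with smooth coefficients. In normal coordinates and an adapted frame, its value for $t=s$ is $z(w)=[1,\ w^T,\ w^T\mathrm{II}_xw/2]^T$. By (F1), the entries of $\Gamma$ belong to $\Psi_h^{-2r}$.

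The substitution $t=s+hw$ gives $E\widehat G=fG+O(h)$ with all derivatives, where $G=\int Kzz^Tdw$. This matrix is invertible since $\mathrm{II}_x\ne0$. Lemma 3 applies to $h^d\Gamma(\cdot,y)_\ell\in H^r(\mathcal B_2)$, because the Gaussian decay dominates the polynomial factors. After inversion in that algebra, (F3) shows that w.h.p. multiplication by $f\widehat G^{-1}-G^{-1}$ has norm $O(\delta_n)$ on $H_h^r$.

Put $\Omega_x=(\mathrm{tr}\,\mathrm{II}_x/\mathrm{tr}\,\mathrm{II}_x^2)\mathrm{II}_x$, whose eigenvalues are the $\theta_i(x)$. We have
$$e_1^TG^{-1}z(w)=1+\tfrac12\mathrm{tr}\,\Omega_x-\tfrac12w^T\Omega_xw.$$
Indeed, under $K$ the right side has mean one and is orthogonal to $w$ and to $w^T\mathrm{II}_xw$. Hence $e_1^TG^{-1}\Gamma e_1$ has the real principal symbol
$$\sigma(x,\xi)=\left(1+\tfrac12\xi^T\Omega_x\xi\right)e^{-\|\xi\|^2/2},\qquad\sup|1-\sigma|=\rho.$$
Let $T$ be the self-adjoint part of this operator. By (F2), w.h.p. $T_n-T$ has norm $O(\delta_n)$ from $H_h^{-r}$ to $H_h^r$.

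*Sampling.* Put $\Lambda=(1-h^2\Delta)^d$, $\Theta_n=\Lambda T_n\Lambda$ and $\Theta=\Lambda T\Lambda$. Define $\mathcal R:L^2\to\mathbb C^n$ by
$$(\mathcal Rg)_i=\{nf(X_i)\}^{-1/2}(\Lambda^{-1}g)(X_i).$$
Then $\widetilde S=\mathcal R\Theta_n\mathcal R^*$ is the conjugate of $S$ by $\mathrm{diag}(f(X_i)^{1/2})$.

Take a partition of unity $\psi_\ell$ subordinate to the sets $\varphi_\ell(h\mathcal B_2)$. Apply Lemma 3 in the dual of $H^r(\mathcal B_2)$, to $\psi_\ell(y)/f(y)$ times evaluation at $\varphi_\ell^{-1}(y)/h$. Testing on $|g_\ell|^2$ and summing over $\ell$, we obtain w.h.p., for all $g$,
$$\left|\frac1n\sum_i\frac{|g(X_i)|^2}{f(X_i)}-\int_{\mathcal X}|g|^2\right|\le C\delta_n\|g\|_{H_h^r}^2.$$
With $\Sigma=\mathcal R^*\mathcal R$, we have shown
$$\|\Theta_n-\Theta\|+\|\Sigma-\Lambda^{-2}\|\le C\delta_n,\qquad\mathrm{tr}\,\Sigma\le Ch^{-d}.\tag{8}$$
In particular, $\|\widetilde S\|\le C$ and $\|\widetilde S\|_{tr}\le Ch^{-d}$.

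*Part (a).* For $g=\mathcal R^*y$,
$$\|y\|^2-\|(I-\widetilde S)y\|^2=\langle(\Theta_n+\Theta_n^*-\Theta_n^*\Sigma\Theta_n)g,g\rangle.$$
By (8), this operator is within $O(\delta_n)$ of $\Lambda(2T-T^2)\Lambda\in\Psi_h^0$. The latter has principal symbol $\langle\xi\rangle^{2r}\sigma(2-\sigma)\ge0$. So $\|I-\widetilde S\|\le1+C\delta_n$ by (F2), and (7) applies for $k\le1/\delta_n$.

*Part (b).* Let $S_0=\mathcal R\Theta\mathcal R^*$. This Hermitian matrix has the same nonzero eigenvalues as $\Sigma^{1/2}\Theta\Sigma^{1/2}$, which by (8) is within $o(1)$ of $T$ in norm. By (F2), $\|I-T\|\le\rho+Ch$. Hence $\|I-\widetilde S\|\le\rho_2$ w.h.p., and $\|H_k\|_F\le C\rho_2^k\|\widetilde S\|_F$ gives the upper bound.

For the lower bound we use a moment argument of Szegő type. Fix $\rho'\in(\rho_1,\rho)$, and choose an integer $l$ so large that
$$\iint\sigma^2\{(1-\sigma)^{2l}-\rho'^{2l}\}\,dx\,d\xi>0.$$
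By (F2), the eigenvalues of $T$ satisfy $\sum\lambda^2\{(1-\lambda)^{2l}-\rho'^{2l}\}\ge ch^{-d}$. The terms are bounded, so at least $ch^{-d}$ eigenvalues have $|1-\lambda|>\rho'$. By the min–max principle, the same holds for $S_0$ with $\rho'-o(1)$.

By [13], the eigenvalues of any matrix $\widetilde S$ and any Hermitian $S_0$ can be paired so that their squared differences sum to at most $2\|\widetilde S-S_0\|_F^2$. Here this is $O(\delta_n^2h^{-d})$ by (8). Thus only $o(h^{-d})$ eigenvalues move by more than $(\rho'-\rho_1)/2$, which proves the stated count. Schur's inequality now gives $\|H_k\|_F^2\ge ch^{-d}(\rho_1^k-1)^2$. □

### 6.3 Proof of Theorem 3

The function $(1+\theta s)e^{-s}$ is nonnegative on $s\ge0$ exactly when $\theta\ge0$. Its maximum is $1$ for $\theta\le1$, and is the increasing function $\theta e^{1/\theta-1}$ for $\theta>1$. This maximum equals $2$ at $\theta^*=4.311\ldots$. Hence $\rho=1$ if and only if all $\theta_i(x)$ lie in $[0,\theta^*]$.

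Suppose that all $\theta_i(x)\ge0$. At each point, either $\mathrm{tr}\,\mathrm{II}_x=0$ or $\mathrm{II}_x$ is semidefinite. These conditions define closed sets, which are disjoint because there is no flat point. At a point farthest from the origin $\mathrm{II}_x$ is definite, so by connectedness it is semidefinite everywhere. The sectional curvatures are then nonnegative, and a closed smooth hypersurface with this property bounds a convex body [17].

Conversely, convexity gives $\theta_i\ge0$. Since $\sum\theta_i^2=\sum\theta_i$, we always have
$$\sum_i(\theta_i-1/2)^2=d/4.\tag{9}$$
For $d\le58$ it follows that $\theta_i\le(1+\sqrt{58})/2<4.308<\theta^*$.

For $d\ge59$, consider the ellipsoid $(1+\sqrt d)x_1^2+x_2^2+\cdots+x_{d+1}^2=1$. At $(0,\dots,0,1)$ its curvatures are $1+\sqrt d,1,\dots,1$. There $\theta_1=(1+\sqrt d)/2>4.34>\theta^*$. □

## References

[1] Akhiezer, N. I. (1965). *The Classical Moment Problem*, Oliver and Boyd, Edinburgh.

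[2] Aswani, A., Bickel, P. and Tomlin, C. (2011). Regression on manifolds: estimation of the exterior derivative, *The Annals of Statistics*, **39**, 48-81.

[3] Bickel, P. and Li, B. (2007). Local polynomial regression on unknown manifolds, *IMS Lecture Notes-Monograph Series*, **54**, 177-186.

[4] Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification, *Journal of the American Statistical Association*, **98**, 324-339.

[5] Chang, F. and Braun, W. J. (2026). Bias reduction for local polynomial derivative estimation, arXiv:2608.13672.

[6] Chatla, S. B. (2022). A new kernel regression approach for robustified $L_2$ boosting, arXiv:2209.07091.

[7] Chen, H., Braun, W. J. and Shi, X. (2025). Iterated data sharpening, *Journal of Computational and Graphical Statistics*, **34**.

[8] Cheng, M.-Y. and Wu, H.-T. (2013). Local linear regression on manifolds and its geometric interpretation, *Journal of the American Statistical Association*, **108**, 1421-1434.

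[9] Choi, E., Hall, P. and Rousson, V. (2000). Data sharpening methods for bias reduction in nonparametric regression, *The Annals of Statistics*, **28**, 1339-1355.

[10] Cornillon, P.-A., Hengartner, N. and Matzner-Løber, E. (2011). Recursive bias estimation for multivariate regression smoothers, arXiv:1105.3430.

[11] Di Marzio, M. and Taylor, C. C. (2008). On boosting kernel regression, *Journal of Statistical Planning and Inference*, **138**, 2483-2498.

[12] Dyatlov, S. and Zworski, M. (2019). *Mathematical Theory of Scattering Resonances*, American Mathematical Society, Providence.

[13] Kahan, W. (1975). Spectra of nearly Hermitian matrices, *Proceedings of the American Mathematical Society*, **48**, 11-17.

[14] Kudo, M. and Naito, K. (2017). Data sharpening on unknown manifold, *Communications in Statistics - Theory and Methods*, **46**.

[15] Park, B. U., Lee, Y. K. and Ha, S. (2009). $L_2$ boosting in kernel regression, *Bernoulli*, **15**, 599-613.

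[16] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces, *The Annals of Probability*, **22**, 1679-1706.

[17] Sacksteder, R. (1960). On hypersurfaces with no negative sectional curvatures, *American Journal of Mathematics*, **82**, 609-630.

[18] Strichartz, R. S. (1967). Multipliers on fractional Sobolev spaces, *Journal of Mathematics and Mechanics*, **16**, 1031-1060.

[19] Ting, D., Huang, L. and Jordan, M. (2011). An analysis of the convergence of graph Laplacians, arXiv:1101.5435.

[20] Wu, H.-T. and Wu, N. (2018). Think globally, fit locally under the manifold setup: asymptotic analysis of locally linear embedding, *The Annals of Statistics*, **46**, 3805-3837.

[21] Zworski, M. (2012). *Semiclassical Analysis*, American Mathematical Society, Providence.

## SUPPLEMENTARY MATERIAL

Here $K=K_*$, except that Lemma 3 involves no kernel. Let $U$ have density $K$ on $\mathbb R^d$. Let $\mathcal P$ be the space of complex polynomials of degree at most $J$ vanishing at $0$, with norm $\|q\|^2=E|q(U)|^2$. The maps $\tau_wq=q(\cdot+w)-q(w)$ act on $\mathcal P$ and satisfy $\tau_w\tau_u=\tau_{w+u}$.

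The choice (1) is motivated by a classical fact. The lognormal moment problem is indeterminate, so point evaluation is bounded on polynomials of all degrees under that weight [1].

**LEMMA 1.** For all $d$, $J$, $q\in\mathcal P$ and $\xi\in\mathbb R^d$,
$$\left|E[e^{i\xi^TU}q(U)]\right|\le0.16\,\widehat K(\xi)\|q\|,\tag{10}$$
$$\left\|E[e^{i\xi^TU}\tau_Uq]-\widehat K(\xi)q\right\|\le0.01\,\widehat K(\xi)\|q\|.\tag{11}$$

*Proof.* By (5), we may write $U=\varsigma N$ with $\varsigma=e^{2Z}\gamma$. Here $N\sim N(0,I_d)$, $Z$ and $\gamma>0$ are independent, and $e^{-8d}\gamma^2$ is $\chi^2_{d+1}$. Put $t_j=E\varsigma^j=e^{2j^2}E\gamma^j$. The moments of $\gamma$ are log-convex, so
$$t_{j+l}\le e^{-2(j-l)^2}(t_{2j}t_{2l})^{1/2},\qquad t_{2j}t_{2l}\le e^{-16jl}t_{2j+2l}.\tag{12}$$
Let $q_j$ be the homogeneous part of $q$ of degree $j$. Then $\|q_j\|^2=t_{2j}E|q_j(N)|^2$, and (12) gives $|\langle q_j,q_l\rangle|\le e^{-2(j-l)^2}\|q_j\|\|q_l\|$. Consequently
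$$\|q\|^2\ge\Big(1-2\sum_{l\ge1}e^{-2l^2}\Big)\sum_j\|q_j\|^2\ge0.72\sum_j\|q_j\|^2.\tag{13}$$

By the Hermite expansion, the projection of $e^{i\zeta^TN}$ onto polynomials in $N$ of degree at most $j$ has squared norm
$$e^{-\|\zeta\|^2}\sum_{l\le j}\frac{\|\zeta\|^{2l}}{l!}\le(1-\epsilon)^{-j}e^{-\epsilon\|\zeta\|^2},\qquad0<\epsilon<1.$$
Take $\epsilon=e^{-8j}$, so that $(1-\epsilon)^{-j/2}\le1.001$. Shifting $Z$ by $2j$ gives
$$E\left[\varsigma^je^{-\epsilon\varsigma^2\|\xi\|^2/2}\right]=e^{2j^2}E\left[\gamma^je^{-\varsigma^2\|\xi\|^2/2}\right]\le t_j\widehat K(\xi).$$
The last step holds because an increasing and a decreasing function of $\gamma$ are negatively correlated. Now condition on $\varsigma$, apply the Cauchy–Schwarz inequality in $N$ with $\zeta=\varsigma\xi$, and use (12) with $l=0$. We obtain
$$\left|E[e^{i\xi^TU}q_j(U)]\right|\le1.001\,e^{-2j^2}\widehat K(\xi)\|q_j\|.\tag{14}$$
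Since $1.001(\sum_{j\ge1}e^{-4j^2}/0.72)^{1/2}<0.16$, (10) follows from (13).

For (11), write $q_j(y+w)=\sum_{l=0}^jq_{jl}(y,w)$ with $q_{jl}$ homogeneous of degree $l$ in $w$. Then
$$\tau_wq_j-q_j=\sum_{l=1}^{j-1}q_{jl}(\cdot,w).$$
Let primes denote independent copies, and expand
$$q_j(\alpha N+\beta N')=\sum_{s=0}^jW_s(\alpha+i\beta)^s(\alpha-i\beta)^{j-s}.$$
On the circle $\alpha^2+\beta^2=1$, the left side has the law of $q_j(N)$, and the $W_s$ are its Fourier coefficients. Thus $\|W_s\|_{L^2}\le\|q_j(N)\|_{L^2}$. Comparing coefficients of $\alpha^{j-l}\beta^l$ gives
$$\|q_{jl}(N,N')\|_{L^2}\le(j+1)\binom jl\|q_j(N)\|_{L^2}.$$
By (12), for $1\le l\le j-1$,
$$\|q_{jl}(U',U)\|_{L^2}\le(j+1)\binom jle^{-8(j-1)}\|q_j\|.$$
Apply (14) to each orthonormal coordinate of the $\mathcal P$-valued polynomial $w\mapsto q_{jl}(\cdot,w)$. The left side of (11) is then at most
$$\widehat K(\xi)\sum_{j\ge2}(j+1)2^je^{-8(j-1)}\|q_j\|.$$
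The coefficients sum to less than $0.005$, so (13) completes the proof. □

Let $b\in\mathcal P$ be the projection of the constant $1$ onto $\mathcal P$. By (10) at $\xi=0$, $\|b\|\le0.16$. For a finite signed measure on $\mathbb R^d$, put $\|\nu\|_K^2=\iint K(u'-u)\,d\nu(u)\,d\nu(u')$. By (5) and (6), this norm is equivalent to that of $H^{-r}$.

**LEMMA 2.** Let $\mathcal V$ be any subspace of $\mathcal P$, and let $b_u$ be the projection of $b$ onto $\tau_u\mathcal V$. For compactly supported finite signed measures $\nu,\nu'$,
$$\left|\iint K(u'-u)\,b_u(u'-u)\,d\nu(u)\,d\nu'(u')\right|\le0.03\|\nu\|_K\|\nu'\|_K.$$

*Proof.* The kernels are continuous, so by mollification we may assume that $\nu,\nu'$ have $C_c^\infty$ densities $g,g'$. For $F,F'\in L^2(\mathbb R^d;\mathcal P)$, define
$$\langle F,F'\rangle_K=(2\pi)^{-d}\int\widehat K\,\langle\widehat F,\widehat{F'}\rangle\,d\xi.$$
Put $F_1(u)=g(u)b_u$ and $F_2(u)=g(u)(b-b_u)$.

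Since $F_1(u-w)\in\tau_{u-w}\mathcal V$, the average $E[\tau_UF_1(u-U)]$ lies in $\tau_u\mathcal V$. It is therefore orthogonal to $F_2(u)$ for every $u$. Its Fourier transform is $E[e^{i\xi^TU}\tau_U]\widehat F_1(\xi)$. Plancherel's formula and (11) thus give
$$|\langle F_1,F_2\rangle_K|\le0.01\|F_1\|_K\|F_2\|_K.$$
It follows that
$$(1-0.01^2)\|F_1\|_K^2\le\|F_1+F_2\|_K^2=\|b\|^2\|\nu\|_K^2,$$
and so $\|F_1\|_K\le0.17\|\nu\|_K$.

The integral in the lemma equals
$$(2\pi)^{-d}\int E\left[e^{i\xi^TU}\widehat F_1(\xi)(U)\right]\overline{\widehat{g'}(\xi)}\,d\xi.$$
By (10), its modulus is at most $0.16\|F_1\|_K\|\nu'\|_K$. □

**LEMMA 3.** Let $\Gamma_{\ell,y}$ be nonrandom elements of a separable Hilbert space, measurable in $y$, with $\|\Gamma_{\ell,y}\|\le C\langle(y-x_\ell)/h\rangle^{-d-1}$. Then w.h.p.
$$\max_\ell\Big\|\frac1{nh^d}\sum_j\left(\Gamma_{\ell,X_j}-E\Gamma_{\ell,X_j}\right)\Big\|\le C\sqrt{\frac{\log n}{nh^d}}.$$

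*Proof.* Consider independent centered elements with norms at most $\alpha$, whose second moments sum to at most $\beta$. By [16], the norm of their sum exceeds $t$ with probability at most $2\exp\{-t^2/(2\beta+2\alpha t/3)\}$. Here $\alpha=O(1)$ and $\beta=O(nh^d)$. Take $t$ to be a large multiple of $(nh^d\log n)^{1/2}$, and sum over the $O(h^{-d})=o(n)$ indices. □

**LEMMA 4.** Fix $L\ge2$. For each $\ell$ there are a nonrandom invertible matrix $M$ with $\|M\|\le Ch^{-J}$, and a vector $P=[P_1\cdots P_p]^T$ of real orthonormal elements of $\mathcal P$, such that the following hold w.h.p., uniformly in $\ell$.

1. $\Phi(u)=M(\varphi_\ell(hu)-x_\ell)$ equals $P(u)+O(h)$ on $\mathcal B_L$, with all derivatives.
2. $\widehat A_3$ is invertible and $c\le0.9\widehat A_1\le D\le C$ on $\mathcal X$.
3. $\alpha=(M^T)^{-1}a_\ell$ equals $\alpha_0+o(1)$ in $H^r(\mathcal B_L)$. Here $\alpha_0$ and each of its derivatives are bounded on $\mathcal B_L$, and $\alpha_0(u)^T\tau_uP=b_u$ for $\mathcal V=\mathrm{span}\{P_1,\dots,P_p\}$.

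*Proof.* Map $e\in\mathbb R^p$ to the Taylor polynomial of degree $J$ of $u\mapsto e^T(\varphi_\ell(hu)-x_\ell)$. By assumption 2 and compactness, the image has norm at least $ch^J\|e\|$. We can therefore choose $M$ with $\|M\|\le Ch^{-J}$ so that the Taylor polynomial $P$ of $\Phi$ has orthonormal entries.

Taylor's theorem gives $|\partial^\beta(\Phi-P)(u)|\le C_\beta h\langle u\rangle^{J+1}$ for $\|u\|\le c/h$. This proves the first statement. Together with the bound on $M$, it also gives
$$\|M(y-x_\ell)\|\le C\langle(y-x_\ell)/h\rangle^J\qquad(y\in\mathcal X).\tag{15}$$

Since $Q(hu,hu')=I+O(h)$ with all derivatives on bounded sets, (F1) with parameter $1$ shows that
$$h^dK_h(\varphi_\ell(hu),\varphi_\ell(hu'))=K(u'-u)+O(h)\tag{16}$$
as operators from $H^{-r}$ to $H^r$, after cutting off to any fixed bounded set.

Define a matrix function on $\mathcal B_L$ by
$$\Gamma_{\ell,y}(u)=h^dK_h(\varphi_\ell(hu),y)\,zz^T,\qquad z=\begin{bmatrix}1\\M(y-x_\ell)-\Phi(u)\end{bmatrix}.$$
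It satisfies the hypothesis of Lemma 3 in $H^r(\mathcal B_L)$. For $\|y-x_\ell\|\le3Lh$, this follows by applying (16) to a point mass. For other $y$, it follows from (15) and the decay of the derivatives of $K$.

The region $\|y-x_\ell\|>L'h$ contributes $O(1/L')$ to $h^{-d}E\Gamma_{\ell,X_1}$. On the remaining region we use (16), the first statement and the uniform continuity of $f$. Letting $L'\to\infty$ and applying Lemma 3, we obtain w.h.p.
$$\frac1{nh^d}\sum_j\Gamma_{\ell,X_j}=\begin{bmatrix}\widehat A_1&(M\widehat A_2)^T\\M\widehat A_2&M\widehat A_3M^T\end{bmatrix}_\ell=f(x_\ell)\begin{bmatrix}1&g^T\\g&G\end{bmatrix}+o(1)$$
in $H^r(\mathcal B_L)$. Here $g_i(u)=\langle\tau_uP_i,b\rangle$ and $G_{ij}(u)=\langle\tau_uP_i,\tau_uP_j\rangle$.

The matrix $G$ is uniformly positive definite on $\mathcal B_L$, because $\tau_u^{-1}=\tau_{-u}$ is bounded there. Inversion in the algebra $H^r(\mathcal B_L)$ gives the third statement with $\alpha_0=G^{-1}g$. It also gives
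$$(\widehat A_1)_\ell=f(x_\ell)+o(1),\qquad D_\ell(u)=f(x_\ell)(1-\|b_u\|^2)+o(1).$$
Since $\|b_u\|^2<0.03$, the second statement follows. □

For finite signed measures on $\mathcal X$, put
$$\|\mu\|_h^2=\iint K_h\,d\mu\,d\mu,\qquad\mathcal E(\mu,\mu')=\iint K_h(x,y)\,a(x)^T(y-x)\,d\mu(x)\,d\mu'(y).$$
By (5), (F1) and (F2), $\|\mu\|_h\asymp\|\mu\|_{H_h^{-r}}$ for small $h$.

**LEMMA 5.** W.h.p., $|\mathcal E(\mu,\mu')|\le0.1\|\mu\|_h\|\mu'\|_h$ for all $\mu,\mu'$.

*Proof.* First fix $L$, and suppose that both measures are supported in some $\varphi_\ell(h\mathcal B_L)$. Let $\nu,\nu'$ be the corresponding measures on $\mathcal B_L$. In these coordinates,
$$a(x)^T(y-x)=\alpha(u)^T\{\Phi(u')-\Phi(u)\}.$$
Apply Lemma 4 with radius $2L$. Functions in $H^r$ multiply $H^{-r}$ boundedly. By (16), we may therefore replace $h^dK_h$, $\alpha$ and $\Phi$ by $K$, $\alpha_0$ and $P$ in $h^d\mathcal E(\mu,\mu')$, at a cost of $o(1)\|\nu\|_K\|\nu'\|_K$. The result is the integral in Lemma 2. Moreover $h^d\|\mu\|_h^2=(1+o(1))\|\nu\|_K^2$ by (16). Hence w.h.p., for all such measures,
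$$|\mathcal E(\mu,\mu')|\le0.04\|\mu\|_h\|\mu'\|_h.\tag{17}$$

Next we localize with a quadratic partition of unity. Let $\chi$ be smooth and radial on $\mathbb R^p$, supported in the unit ball, with $\int\chi^2=1$. For $R\ge1$, put $\chi_z(x)=(Rh)^{-p/2}\chi((x-z)/(Rh))$. Then
$$\int\chi_z(x)\chi_z(y)\,dz=\omega\left(\frac{y-x}{Rh}\right),\qquad\omega=\chi*\chi,\quad\omega(0)=1.$$
The radial kernel $K^R(w)=K(w)\{1-\omega(w/R)\}$ has, on $\mathbb R^d$, the transform
$$(2\pi)^{-d}\int\{\widehat K(\xi)-\widehat K(\xi-\zeta/R)\}\,\widehat\omega(\zeta)\,d\zeta.$$
By the mean value theorem, this satisfies (6) with constants $O(1/R)$. Thus (F1) gives, for small $h$,
$$\int\|\chi_z\mu\|_h^2\,dz\le(1+C/R)\|\mu\|_h^2.\tag{18}$$

Similarly, the form $\mathcal E(\mu,\mu')-\int\mathcal E(\chi_z\mu,\chi_z\mu')dz$ has kernel $K_h^R(x,y)a(x)^T(y-x)$. Split it, by a fixed smooth partition of unity, into pieces supported in a chart and a piece supported away from the diagonal. In a chart $\varphi$, with $w=(t-s)/h$, Taylor's theorem gives
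$$a^T\{\varphi(t)-\varphi(s)\}=\sum_{1\le|\beta|\le J}\{a^T(h\partial)^\beta\varphi(s)\}\frac{w^\beta}{\beta!}+h\,(h^Ja)^T\pi(s,t,w).$$
Here $a$ is evaluated at $\varphi(s)$, and $\pi$ is a polynomial in $w$ with fixed smooth coefficients. Near $x_\ell$ we have
$$h^Ja=h^JM^T\alpha,\qquad a^T(h\partial)^\beta\varphi=\alpha^T(h\partial)^\beta\left[\Phi(h^{-1}\varphi_\ell^{-1}\circ\varphi)\right].$$
By Lemma 4 with $L=2$ and (F3), these functions are w.h.p. bounded multipliers of $H_h^r$, with bounds independent of $R$. By (F1), the kernels that they multiply have norm $O(1/R)$ from $H_h^{-r}$ to $H_h^r$. The piece away from the diagonal is the multiplier $h^Ja$ times a smooth kernel that is smaller than any power of $h$. Consequently
$$\left|\mathcal E(\mu,\mu')-\int\mathcal E(\chi_z\mu,\chi_z\mu')\,dz\right|\le\frac CR\|\mu\|_h\|\mu'\|_h,\tag{19}$$
where $C$ does not depend on $R$.

For small $h$, the support of each $\chi_z$ meets $\mathcal X$ inside some $\varphi_\ell(h\mathcal B_{3R+1})$. Apply (17) with $L=3R+1$, and then the Cauchy–Schwarz inequality in $z$. With (18) and (19), this yields
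$$|\mathcal E(\mu,\mu')|\le\left\{0.04\left(1+\frac CR\right)+\frac CR\right\}\|\mu\|_h\|\mu'\|_h.$$
A sufficiently large fixed $R$ gives the result. □
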